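# RECOVERY OF GENERIC SAMPLES FROM BARYCENTRE ITERATES ON IRREDUCIBLE SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Euclidean space, the gradient iterates for the barycentre of $N$ points reveal only their mean. This paper shows that, in a Kendall ball of any irreducible symmetric space of dimension at least two, they almost always reveal the points themselves. For known step sizes in $(0,1]$, and for almost every sample and starting point whose iterates stay in the ball, $2N+1$ exact steps single out the sample among all those of size $N$ in the ball. Outside a countable set of values of one step size, $N+1$ steps suffice, whereas $N-1$ steps almost never do.

## 1. *Introduction*

The Riemannian barycentre is the usual substitute for the mean of data on a manifold. Karcher [6] and Kendall [7] established its uniqueness within suitable balls, and in practice it is found by iteration. For a sample $y=(y_1,\dots,y_N)$, gradient descent on $\frac1{2N}\sum_i d(x,y_i)^2$ with step sizes $t_j$ produces the *run*

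$$x_{j+1}=\exp_{x_j}(v_j),\qquad v_j=\frac{t_j}{N}\sum_{i=1}^N\exp_{x_j}^{-1}(y_i),\qquad j\geqslant0. \tag{1}$$

Le [10] gave a rule for the step sizes under which the run converges from anywhere in Kendall's ball. Constant step sizes are treated by Groisser [4] and by Afsari, Tron and Vidal [1].

Those papers concern the limit of the run. We ask what else the run records: can someone who sees only the successive estimates identify the data, and after how many steps? In Euclidean space the answer is no, since (1) reads $x_{j+1}=(1-t_j)x_j+t_j\bar y$. We are not aware of any previous study of the curved case.

The nearest results are of two kinds. The first concerns an entire distance potential. Lyons [12] showed that expected distances determine a measure on hyperbolic space, Díaz Martínez, Mémoli and Mio [3] recovered Euclidean measures from kernel-weighted Fréchet functions, and Lim and Mémoli [11] found the spectrum of the squared-distance kernel on spheres. The second kind, represented by the theorems of Takens [15] and Sontag [14], needs only finitely many observations, but requires the observation function or the experiments to be generic. In (1) the function is fixed, and the unknown sample itself dictates where it is observed. Our question is also related in spirit to the experimental recovery of training data from gradients [16].

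We show that curvature reverses the Euclidean answer on every irreducible symmetric space. Take known step sizes and consider runs that stay in Kendall's ball. For almost every sample and starting point, $N-1$ steps leave a continuum of possible samples of size $N$, $N$ steps leave a discrete set, and $2N+1$ steps leave just one, up to order. Unless $t_{N-1}$ belongs to a certain countable set, $N+1$ steps leave just one, which is optimal to within one step. None of these numbers depends on the space. It follows that the sequence of [10] almost always determines a sample of known size. The proof rests on the theorem of Kolchin and Ostrowski [8] on the algebraic dependence of logarithms and exponentials.

Throughout, $M$ is a simply connected irreducible Riemannian symmetric space of dimension $n\geqslant2$ and rank $\ell$, and $B$ is the open ball with centre $o$ and radius $r_*$. As in [10], $r_*=\frac12\min\{\operatorname{inj}(M),\pi/\sqrt{\kappa_1}\}$ if $M$ is compact with maximal sectional curvature $\kappa_1$, and $r_*$ is any positive number otherwise. Examples include spheres, hyperbolic spaces, planar shape spaces and positive definite matrices of unit determinant. Lifting the ball extends the results to quotients such as $SO(3)$. We assume that $t_j\in(0,1]$, so that $x_j$ and $x_{j+1}$ determine $v_j$, and that $N\geqslant2$.

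## 2. *Formal runs*

Write $M=G/K$, where $G$ is the identity component of the isometry group. Let $\mathfrak g$ be the complexified Lie algebra of $G$, and let $\langle\cdot,\cdot\rangle$ be the multiple of its Killing form that induces the metric. The geodesic symmetry at $x$ gives an involution $S_x$ of $\mathfrak g$. Its $(-1)$-eigenspace $\mathfrak p_x$ is the complexified tangent space at $x$, and

$$S_{\exp_x X}=e^{2\operatorname{ad}X}S_x. \tag{2}$$

We use the entries of $S_x$ as coordinates of $x$. This immerses $M$ in the smooth irreducible $n$-dimensional complex variety $\mathsf M$ of conjugates of $S_o$, in which every non-empty open subset of $M$ is Zariski dense. Formula (2) defines $\exp$ on $\mathsf M$.

For the structure theory that follows, see [5, 9, 13]. Let $\mathfrak a\subset\mathfrak p_o$ be the complexified tangent space of a maximal flat. The *roots* are the non-zero linear forms $\alpha$ on $\mathfrak a$ that occur as eigenvalues of $\operatorname{ad}\mathfrak a$. Fix a Weyl chamber, with simple roots $\alpha_1,\dots,\alpha_\ell$, and put

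$$e(b)=\bigl(e^{2\alpha_1(b)},\dots,e^{2\alpha_\ell(b)}\bigr),\qquad b\in\mathfrak a.$$

A *frame* at $x$ is the restriction $\iota:\mathfrak a\to\mathfrak p_x$ of an inner automorphism carrying $o$ to $x$. Frames at $x$ with the same image differ by an element of the finite Weyl group.

We call a vector $v=\iota b$ *regular* if $0$ and the numbers $\alpha(b)$ are all distinct, and then write $\mathfrak a(v)=\iota\mathfrak a$. We call a pair $(x,z)$ *regular* if $z=\exp_x(\iota b)$, where $1$ and the numbers $e^{2\alpha(b)}$ are all distinct. In that case

$$\mathfrak a(x,z):=\iota\mathfrak a=\mathfrak p_x\cap\mathfrak p_z.$$

Both are non-empty Zariski open conditions. In either case, $\operatorname{ad}(\iota c)=\sum_\alpha\alpha(c)P_\alpha$, where the $P_\alpha$ are eigenprojections of $\operatorname{ad}v$ or of $S_zS_x$. Thus $\iota$ and $b$ are algebraic functions of $(x,v)$ in the first case, while $\iota$ and $e(b)$ are algebraic functions of $(x,z)$ in the second.

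For real regular vectors, and for regular pairs in $B$, write

$$v=\iota_v v^+,\qquad \exp_x^{-1}(z)=\iota_{xz}\theta(x,z),$$

with $v^+$ and $\theta(x,z)$ in the chamber. The first variation formulae are, for $c\in\mathfrak a$ and $\xi\in\mathfrak p_x$,

$$d_v\langle c,v^+\rangle(\xi)=\langle\iota_vc,\xi\rangle,\qquad d_x\langle c,\theta(x,z)\rangle(\xi)=-\langle\iota_{xz}c,\xi\rangle. \tag{3}$$

The differential of $\exp_x$ at $Y$ is $(e^{2\operatorname{ad}Y}-1)/(2\operatorname{ad}Y)$. Hence that of $\exp_x^{-1}$ at $z$ is obtained by putting $Y=\exp_x^{-1}(z)$ in

$$Q(x,z,Y)\eta=\eta^{\top}+2\bigl[Y,(S_zS_x-1)^{-1}\eta^{\perp}\bigr],\qquad\eta\in\mathfrak p_z. \tag{4}$$

Here $\eta^\top$ and $\eta^\perp$ are the components tangent and normal to $\mathfrak a(x,z)$, and the inverse is taken on the image of $S_zS_x-1$. Note that (4) is a rational expression, defined for every regular pair and every $Y\in\mathfrak a(x,z)$.

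We now discard the transcendental relations in (1). Let $\mathsf V_0$ consist of those $(x_0,y)\in\mathsf M^{N+1}$ for which all the pairs $(x_0,y_i)$ are regular, and continue inductively.

* A point of $\mathsf V_j'$ is a point of $\mathsf V_j$ together with vectors $Y_{ji}\in\mathfrak a(x_j,y_i)$, $1\leqslant i\leqslant N$, whose sum $Y_j$ is regular.
* A point of $\mathsf V_{j+1}$ is a point of $\mathsf V_j'$ together with $x_{j+1}\in\exp_{x_j}\mathfrak a(Y_j)$ such that all the pairs $(x_{j+1},y_i)$ are regular.

We call these points *formal runs*. Each variety is open in a bundle of vector spaces or of algebraic tori over the preceding one. They are therefore irreducible, and

$$\dim\mathsf V_j'=\dim\mathsf V_j+\ell N,\qquad\dim\mathsf V_{j+1}=\dim\mathsf V_j'+\ell. \tag{5}$$

Let $\iota_{ji}$ and $\iota_j$ denote frames at $x_j$ with images $\mathfrak a(x_j,y_i)$ and $\mathfrak a(Y_j)$ respectively.

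**LEMMA 1.** *Fix $0\neq a\in\mathfrak a$, $0\ne(c_1,\dots,c_N)\in\mathfrak a^N$ and $\beta\in\mathbb C$. Each of the following holds, for all choices of frames, on a non-empty Zariski open subset of the variety indicated.*

(i) *On $\mathsf V_j'$: $\sum_i\langle\iota_{ji}c_i,\iota_ja\rangle\neq\beta$.*

(ii) *On $\mathsf V_{j+1}$: $\sum_i\langle\iota_{j+1,i}c_i,\iota_ja\rangle\neq\beta$.*

(iii) *On $\mathsf V_{j+1}$: for each $i$, no non-zero element of $\mathfrak a(x_{j+1},y_i)$ commutes with $\iota_ja$.*

(iv) *On $\mathsf V_j$, provided that at least two of the $c_i$ are non-zero: $\langle Z,Z\rangle\neq\beta$, where $Z=\sum_i\iota_{ji}c_i$.*

*Proof.* The frames form a finite covering, so the conditions are open, and it is enough to satisfy each of them once.

The connected group $K$ acts irreducibly on the real tangent space. Its complexification $\mathfrak p_o$ has proper non-zero submodules only in the Hermitian case, and these consist of nilpotent elements. Hence the orbit of any non-zero $b\in\mathfrak a$ spans $\mathfrak p_o$. Since this orbit has mean zero,

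$$g\longmapsto\langle gb,\xi\rangle\ \text{ is non-constant on $K$ whenever } 0\neq\xi\in\mathfrak p_o. \tag{6}$$

Fix $i$, with $c_i\ne0$ except in (iii), and fix $k\neq i$. Choose $z\in\exp_o\mathfrak a$ with $(o,z)$ regular. Consider formal runs in which every iterate is $o$, $y_h=g_hz$ with $g_h\in K$, and the only non-zero vector at each step is the one belonging to $y_k$. Up to the Weyl group, the frames are $\iota_{jh}=\iota_{j+1,h}=g_h$ and $\iota_j=g_k$.

By (6), the sums in (i) and (ii) are non-constant functions of $g_i$. So is $\langle Z,Z\rangle$ in (iv), once the other $g_h$ are chosen so that the remaining terms of $Z$ have non-zero sum.

For (iii), put $A=\iota_ja$. The translates of any root space of $\mathfrak p_o$ span $\mathfrak p_o$. Thus, for generic $g_i$, the vector $A$ has a non-zero component $A_\alpha$ in every root space of $g_i\mathfrak a$. Then $(\operatorname{ad}g_ib)^2A=\sum\alpha(b)^2A_\alpha\neq0$ for all $b\ne0$.

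For each of the finitely many choices of frames, the required condition therefore holds on a dense open subset of $K^N$. These subsets have a common point. $\square$

**LEMMA 2.** *The block matrix*

$$J=\bigl(Q(x_j,y_i,Y_{ji})\bigr)_{0\leqslant j<N,\ 1\leqslant i\leqslant N}$$

*is invertible on a non-empty Zariski open subset of $\mathsf V_{N-1}'$.*

*Proof.* Group the rows, and likewise the columns, into consecutive pairs, with one left over if $N$ is odd. Let $\mathsf U$ be the variety of formal runs in which $Y_{ji}=0$ outside the resulting diagonal blocks. It is irreducible for the same reason as $\mathsf V'_{N-1}$.

Write $Q^1$ for the second term of (4). Multiplying the $Y_{ji}$ in all the $2\times2$ blocks by $\lambda\ne0$ preserves $\mathsf U$ and turns $\det J$ into a polynomial in $\lambda$. Its coefficient of $\lambda^{2n\lfloor N/2\rfloor}$ is the product of the determinants of these blocks, with $Q^1$ in place of $Q$, and the determinant of the leftover $Q$, if there is one. By irreducibility, it suffices to make each factor non-zero separately. In doing so we may keep the iterate stationary at all other steps and choose the other sample points generically.

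The leftover factor is non-zero when its $Q$ is the differential of $\exp_x^{-1}$. For a $2\times2$ block, choose real regular $X,X'\in\mathfrak p_o$ such that $X+X'$ is regular and $\mathfrak a(X)\cap\mathfrak a(X')=0$. This is possible by the proof of Lemma 1(iii). Take the two iterates and the two sample points to be

$$x=o,\quad x'=\exp_o\varepsilon(X+X'),\qquad z=\exp_o\varepsilon X,\quad z'=\exp_o\varepsilon X'.$$

Use the vectors $\exp_x^{-1}z$, $\exp_x^{-1}z'$ at $x$, and $s^2\exp_{x'}^{-1}z$, $\exp_{x'}^{-1}z'$ at $x'$. For generic real $s$ and small $\varepsilon>0$, this gives a formal run.

Let $P$ and $P'$ be the orthogonal projections onto $\mathfrak a(X)^\perp$ and $\mathfrak a(X')^\perp$. As $\varepsilon\to0$, we have $\varepsilon^{-1}\exp_{x'}^{-1}z\to-X'$ and $\varepsilon^{-1}\exp_{x'}^{-1}z'\to-X$. The determinant of the block therefore tends to

$$\det\begin{pmatrix}P&P'\\ s^2P'&P\end{pmatrix}=\det(P+sP')\det(P-sP').$$

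Since $P+P'$ is positive definite on real vectors, neither factor is the zero polynomial in $s$. $\square$

## 3. *A transcendence property of the iterates*

Let $\mathcal D_m$ be the open set of $p=(x_0,y)\in B^{N+1}$ for which $x_0,\dots,x_{m-1}$ lie in $B$. It contains a neighbourhood of the diagonal. Subject to regularity, an actual run becomes a formal one on setting $Y_{ji}=\exp_{x_j}^{-1}(y_i)$. We then write

$$\theta_{ji}=\theta(x_j,y_i),\qquad\theta_j=(\theta_{j1},\dots,\theta_{jN}),\qquad\sigma_j=v_j^+,$$

so that $v_j=\iota_j\sigma_j=(t_j/N)\sum_i\iota_{ji}\theta_{ji}$.

For $j<m$, call $\mathsf V_j$ or $\mathsf V_j'$ *filled* if the runs from every non-empty open subset of $\mathcal D_m$ include a Zariski dense subset of it. By analyticity, a non-empty Zariski open condition on a filled variety holds for almost every $p$. The aim of this section is to show that all these varieties are filled.

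Let $\mathcal M$ be the field of germs of meromorphic functions of $p$ at a point where the pairs and vectors under consideration are regular. Choose local coordinates for $p$ from among its matrix entries. Call a subfield $F\supset\mathbb C$ *closed* if it is stable under partial differentiation and algebraically closed in $\mathcal M$. A point or vector *lies in* $F$ if its coordinates do, and $F\langle f\rangle$ denotes the algebraic closure of $F(f)$ in $\mathcal M$.

The Kolchin–Ostrowski theorem [8] gives the following for a closed field $F$. If germs whose derivatives lie in $F$ are algebraically dependent over $F$, then a non-trivial $\mathbb C$-linear combination of them lies in $F$. If non-zero germs whose logarithmic derivatives lie in $F$ are algebraically dependent over $F$, then a non-trivial Laurent monomial in them lies in $F$.

This supplies two kinds of derivation that vanish on $F$.

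**(A)** Suppose that the derivatives of a vector $f$ lie in $F$. Let $\Lambda$ be the common kernel of the constant linear forms whose value on $f$ lies in $F$. Then $\Lambda\neq0$ unless $f$ lies in $F$, and for each $c\in\Lambda$ there is a derivation $D$ of $F\langle f\rangle$ with $Df=c$.

**(B)** Suppose that an $\mathfrak a$-valued germ $\sigma$ lies in $F$ but $e(\sigma)$ does not. Then there are a constant $0\ne a\in\mathfrak a$ and a derivation $D$ of $F\langle e(\sigma)\rangle$ with $De^{2\alpha(\sigma)}=2\alpha(a)e^{2\alpha(\sigma)}$ for every root $\alpha$.

Indeed, after a linear or monomial change of generators, some of them, $s_1,\dots,s_r$, are algebraically independent and the rest lie in $F$. We take $D=\partial/\partial s_1$ or $D=s_1\partial/\partial s_1$ respectively. Both commute with partial differentiation, as one checks on generators. Like all derivations, they obey the chain rule for algebraic functions.

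When (B) is applied to $\sigma_j$, with $x_j$ and $v_j$ in $F$, formula (2) gives

$$DS_{x_{j+1}}=2(\operatorname{ad}A)S_{x_{j+1}},\qquad A=\iota_ja. \tag{7}$$

In other words, $D$ moves $x_{j+1}$ with velocity $A$.

The next lemma is a form of the classical residue argument used, for example, by Ax [2].

**LEMMA 3.** *Let $D$ be one of the derivations just constructed, and let $f,u_1,\dots,u_q$ belong to its domain. If $f=\sum b_k\log u_k$ with $b_k\in\mathbb C$, then $Df$ and $\sum b_kDu_k/u_k$ are both constant.*

*Proof.* Since $D$ commutes with partial differentiation, $\beta=Df-\sum b_kDu_k/u_k$ has zero partial derivatives, and so is constant. Regard $f$ and the $u_k$ as algebraic functions of $s_1$ over $F(s_2,\dots,s_r)$. In cases (A) and (B) respectively,

$$d(f-\beta s_1)=\sum b_k\frac{du_k}{u_k},\qquad df=\sum b_k\frac{du_k}{u_k}+\beta\frac{ds_1}{s_1}.$$

The right-hand sides have at most simple poles, whereas a non-zero exact differential on a complete curve has a pole of order at least two. Hence $Df=\beta$ in the first case and $Df=0$ in the second. $\square$

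The following lemma shows that transcendence passes from the logarithms to the exponentials, and then to the next logarithms.

**LEMMA 4.** *Let $F$ be a closed field containing $x_j$ and $y$.*

(i) *If $\mathsf V_j'$ is filled and $\theta_j$ does not lie in $F$, then the $\ell$ components of $e(\sigma_j)$ are algebraically independent over $F\langle\theta_j\rangle$.*

(ii) *If $\mathsf V_{j+1}$ is filled, and $v_j$ lies in $F$ but $e(\sigma_j)$ does not, then the $\ell N$ components of $\theta_{j+1}$ are algebraically independent over $F\langle e(\sigma_j)\rangle$.*

*Proof.* (i) Each $e(\theta_{ji})$ lies in $F$, and hence so do the derivatives of $\theta_j$. By (A), there is a derivation with $D\theta_j=c\neq0$. The closed field $F\langle\theta_j\rangle$ contains $\sigma_j$. If the conclusion fails, it also contains $e^{\langle a,\sigma_j\rangle}$ for some $a\neq0$. By Lemma 3 and (3),

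$$D\langle a,\sigma_j\rangle=\frac{t_j}N\sum_i\langle\iota_ja,\iota_{ji}c_i\rangle$$

is then constant, contrary to Lemma 1(i).

(ii) The closed field $F\langle e(\sigma_j)\rangle$ contains $x_{j+1}$, and so contains every $e(\theta_{j+1,i})$. If the conclusion fails, it contains some $f=\sum_i\langle c_i,\theta_{j+1,i}\rangle$ with $c\neq0$. Write $f=\sum b_k\log u_k$, where the $u_k$ are the components of the $e(\theta_{j+1,i})$, and take $D$ from (B). By (3) and (7),

$$\sum_kb_k\frac{Du_k}{u_k}=-\sum_i\langle\iota_{j+1,i}c_i,\iota_ja\rangle.$$

Lemma 3 makes this constant, contrary to Lemma 1(ii). $\square$

Define the closed fields $E_0=\mathbb C\langle x_0,y\rangle$ and $E_{j+1}=E_j\langle\theta_j,e(\sigma_j)\rangle$. Thus $E_j$ is the algebraic closure in $\mathcal M$ of the field generated by the coordinates of the run in $\mathsf V_j$.

**LEMMA 5.** *For $j<m$, the varieties $\mathsf V_j$ and $\mathsf V_j'$ are filled, and $E_j$ has transcendence degree $j\ell(N+1)$ over $E_0$.*

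*Proof.* Clearly $\mathsf V_0$ is filled. No form $\sum\langle c_i,\theta_{0i}\rangle$ with some $c_i\neq0$ lies in $E_0$. Otherwise, moving $y_i$ within its flat through $x_0$, from a generic position, would exhibit a non-constant affine function of $\theta_{0i}$ as an algebraic function of $e(\theta_{0i})$. The components of $\theta_0$ are therefore algebraically independent over $E_0$.

Suppose that $\mathsf V_j$ is filled and that the components of $\theta_j$ are independent over $E_j$. By (5), the runs are Zariski dense in the vector bundle containing $\mathsf V_j'$. In particular, $v_j$ is almost everywhere regular and $\mathsf V_j'$ is filled. Lemma 4(i), with $F=E_j$, now shows that the components of $e(\sigma_j)$ are independent over $E_j\langle\theta_j\rangle$. If $j+1<m$, it follows from (5) in the same way that $\mathsf V_{j+1}$ is filled. Lemma 4(ii), with $F=E_j\langle\theta_j\rangle$, then shows that the components of $\theta_{j+1}$ are independent over $E_{j+1}$. This completes the induction. $\square$

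## 4. *Finding the sample*

We first show that a rival sample is exposed as soon as an iterate can be moved, in the sense of (7), while both samples stay fixed.

**LEMMA 6.** *Let $(x_0,y)\mapsto(x_0,y')$ be a germ of an analytic diffeomorphism in $\mathcal D_{j+2}$ such that the two runs are regular and agree up to $x_{j+2}$. Suppose that a closed field $F$ contains $y$, $y'$, $x_j$ and $v_j$, but not $e(\sigma_j)$. Then $y'$ is a rearrangement of $y$.*

*Proof.* Write $x=x_{j+1}$ and $F'=F\langle e(\sigma_j)\rangle$. Omit the subscript $j+1$, and use primes for quantities belonging to $y'$. The agreement of the steps from $x$ means that

$$\sum_i\iota_i\theta_i=\sum_k\iota_k'\theta_k', \tag{8}$$

where all the frames lie in $F'$.

Apply (A) to $(\theta,\theta')$ over $F'$. By Lemma 4(ii), no non-zero constant linear form in $\theta$ alone lies in $F'$, so $\Lambda$ projects onto the first factor $\mathfrak a^N$. Fix $i$ and a regular $c\in\mathfrak a$. There is then a derivation over $F'$ which sends $\theta_i$ to $c$, the other $\theta_h$ to zero, and the $\theta_k'$ to constants $c_k'$. Applying it to (8) gives

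$$Z:=\iota_ic=\sum_k\iota'_kc_k'.$$

Now $\langle Z,Z\rangle=\langle c,c\rangle$ is constant, and $(x_0,y')$ ranges over an open set. By Lemmas 1(iv) and 5, exactly one $c_k'$ is non-zero. For that $k$,

$$S_xZ=S_{y_i}Z=S_{y_k'}Z=-Z. \tag{9}$$

Next apply to (9) the derivation $D$ of $F'$ over $F$ given by (B). Using (7), we obtain

$$S_{y_i}DZ=S_{y_k'}DZ=-DZ,\qquad 2[A,Z]=DZ+S_xDZ. \tag{10}$$

Evaluate these identities at a generic real $p$, and put $u=\exp_{y_i}^{-1}(y_k')$. Both $Z$ and $DZ$ are fixed by $S_{y_k'}S_{y_i}=e^{2\operatorname{ad}u}$. The eigenvalues of $\operatorname{ad}u$ are real if $M$ is non-compact, and have modulus at most $\sqrt{\kappa_1}\,|u|<\pi$ otherwise. Hence $Z$ and $DZ$ commute with $u$.

Since $Z$ is regular, it follows that $u\in\mathfrak a(x,y_i)\subset\mathfrak p_x$. Therefore $S_xDZ$ also commutes with $u$, and (10) gives

$$[[u,A],Z]=[u,[A,Z]]=0.$$

As $\operatorname{ad}Z$ is injective on the image of $\operatorname{ad}u$, we have $[u,A]=0$. Lemma 1(iii) now forces $u=0$.

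Thus each of the $N$ distinct points $y_i$ occurs among the $y_k'$. $\square$

Note that Lemmas 4(ii) and 6 remain valid if $t_j$ is included among the independent variables of $\mathcal M$. The identities excluded in their proofs already fail for each fixed value of $t_j$.

We can now count the steps needed. For $(x_0,y)\in\mathcal D_m$, let $\mathcal C_m(x_0,y)$ be the set of all $y'\in B^N$ whose run from $x_0$, with the same step sizes, has the same points $x_1,\dots,x_m$.

**THEOREM.** *Let $M$ be a simply connected irreducible symmetric space of dimension $n\geqslant2$, and let $B$ be an open ball of radius $r_*$. Fix $N\geqslant2$ and step sizes $t_j\in(0,1]$. Each of the following assertions about $\mathcal C_m$ holds for almost every $(x_0,y)\in\mathcal D_m$.*

(i) *$\mathcal C_{N-1}$ contains an $n$-dimensional submanifold through $y$.*

(ii) *$\mathcal C_N$ is discrete.*

(iii) *$\mathcal C_{2N+1}$ consists of the rearrangements of $y$.*

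(iv) *$\mathcal C_{N+1}$ consists of the rearrangements of $y$, provided that $t_{N-1}$ avoids a countable set depending only on $B$, $N$ and $t_0,\dots,t_{N-2}$.*

*Proof.* Consider the analytic map

$$\Phi:\mathcal D_N\longrightarrow M^{N+1};\qquad(x_0,y)\longmapsto(x_0,\dots,x_N).$$

By (1) and (4), its differential is invertible exactly when $J$ is. By Lemmas 2 and 5, this is so almost everywhere. At such a point we may vary $x_N$ freely with $x_0,\dots,x_{N-1}$ fixed, which proves (i).

It also follows that inverse images of null sets under $\Phi$ are null. By Sard's theorem, $\Phi(p)$ is therefore a regular value for almost every $p$, which proves (ii).

The pairs $(p,p')$ of non-critical points with $\Phi(p)=\Phi(p')$ are covered by the graphs of countably many analytic diffeomorphisms $p\mapsto p'=(x_0,y')$ with connected domains. Call these *branches*, and call a branch *trivial* if it merely rearranges the sample.

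Suppose that (iii) fails. Then, for some non-trivial branch, the equations

$$\sum_i\exp_{x_j}^{-1}(y_i')=\sum_i\exp_{x_j}^{-1}(y_i) \tag{11}$$

hold for $0\leqslant j\leqslant2N$ on a set of positive measure. By analyticity they hold on a non-empty open subset of $\mathcal D_{2N+1}$. Take germs at a point of that set where both runs are regular, and put

$$L=E_N\langle y',\theta_0',\dots,\theta_{N-1}'\rangle.$$

Differentiating (11) for $j<N$ gives a linear system over $L$ for the derivatives of $y'$. Its matrix is the invertible matrix $J'$ of the second run. Hence the derivatives of $y'$, and then those of $\theta_0',\dots,\theta'_{N-1}$, lie in $L$. So $L$ is closed.

We claim that

$$\operatorname{trdeg}(L/E_N)\leqslant\ell N^2. \tag{12}$$

This transcendence degree is the dimension of the $L$-space of derivations of $L$ over $E_N$. Impose on such a derivation $D$ the $\ell N^2$ linear conditions

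$$De^{2\alpha_k(\theta_{ji}')}=2\alpha_k(D\theta_{ji}')\,e^{2\alpha_k(\theta_{ji}')},\qquad j<N,\quad i\leqslant N,\quad k\leqslant\ell.$$

Then $D$ obeys the chain rule on each $\exp_{x_j}^{-1}(y_i')=\iota_{ji}'\theta_{ji}'$. For $j<N$ the right-hand side of (11) lies in $E_N$, so $J'Dy'=0$. Thus $Dy'=0$, the conditions give $D\theta_{ji}'=0$, and $D=0$. This proves (12).

By Lemma 5, however, $E_{2N}$ has transcendence degree $\ell N(N+1)$ over $E_N$. There is consequently a $j$, with $N\leqslant j\leqslant2N-1$, such that $E_j\subset L$ and $E_{j+1}\not\subset L$.

Put $F=L\langle\theta_j\rangle$. If $\theta_j$ lies in $L$, then $e(\sigma_j)$ does not lie in $F$, by the choice of $j$. Otherwise the same conclusion follows from Lemma 4(i). Since $j+2\leqslant2N+1$, Lemma 6 shows that the branch is trivial. This contradiction proves (iii).

For (iv), write $t=t_{N-1}$. Neither $\mathcal D_N$, nor $J$, nor the equations (11) for $j<N$ involve $t$, so the branches may be chosen independently of it. For each branch, cover the open set of $(p,t)$ with $0<t<1$ and $x_N\in B$ by countably many products $O\times I$ of connected open sets contained in it.

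If the conclusion of (iv) fails for some $t<1$, then (11) with $j=N$ holds throughout $O\times\{t\}$, for some non-trivial branch and one of its products. If it fails for uncountably many $t$, then uncountably many of them share the same branch and product, and the equation holds throughout $O\times I$.

Take germs in $(p,t)$ at a point of this product where both runs are regular. Let $F$ consist of the germs algebraic over the field generated by $t$ and all the germs depending on $p$ alone. This field is closed and contains $y$, $y'$, $x_{N-1}$ and $v_{N-1}$. It does not contain $e(\sigma_{N-1})$, whose components are non-constant exponential functions of $t$. Lemma 6 again shows that the branch is trivial, a contradiction. $\square$

Finally, we return to the procedure of [10], whose step sizes are not prescribed in advance. Put $\gamma_x(s)=\exp_x\bigl(\frac sN\sum_i\exp_x^{-1}y_i\bigr)$. The step size used at $x$ is

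$$t_x=\tau\sup\{s\in[0,1]:\gamma_x(s)\in\overline B\},$$

where $\tau\in(0,\frac12]$ depends only on $r_*$ and the lower curvature bound. Call the step *full* if $\gamma_x(1)\in B$. By the theorem of [10], the run converges to the barycentre in $B$, so all but finitely many steps are full.

**COROLLARY.** *Let $M$, $B$ and $N$ be as in the theorem. For almost every $(x_0,y)\in B^{N+1}$, any $2N+1$ consecutive full steps of the procedure of [10] determine $y$, up to order, among all samples of size $N$ in $B$.*

*Proof.* A step from $x$ to $\tilde x$ is full exactly when $\exp_x(\tau^{-1}\exp_x^{-1}\tilde x)\in B$. A rival sample producing the same iterates therefore also takes full steps. By part (iii) of the theorem, with every $t_j=\tau$, it is enough to show that inverse images of null sets under $(x,y)\mapsto(\tilde x,y)$ are null.

For a full step, $\tilde x=\gamma_x(\tau)$. This expression is analytic on $B^{N+1}$, and its derivative in $x$ is $(1-\tau)I$ when every $y_i$ equals $x$.

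For any other step, $\tilde x=\gamma_x(\tau s_*)$, where $s_*$ is the first time at which $\gamma_x$ meets $\partial B$. Indeed, the convexity of $d(o,\cdot)^2$ on $\overline B$ makes this crossing transverse, and the convexity of $B$ prevents a return by time $1$, since $\gamma_x|_{[0,1]}$ has length less than $2r_*$. The expression $\gamma_x(\tau s_*)$ is analytic on the set where $\dot\gamma_x(0)\neq0$. That set is connected, as its complement is a submanifold of codimension $n\geqslant2$. When every $y_i=o$, the map takes the form $\rho\omega\mapsto((1-\tau)\rho-\tau r_*)\omega$ in polar normal coordinates, which is almost everywhere non-singular.

Each of the two expressions thus has non-zero Jacobian almost everywhere, as required. $\square$

Note that an exceptional set is unavoidable: if $x_0$ and the sample lie on one geodesic segment in $B$, the run reveals only the mean along it. Irreducibility is also necessary. On a product, exchanging the second components of two sample points leaves (1) unchanged.

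We have not determined whether $N+1$ steps suffice for every choice of step sizes, and in particular for a constant one. The results concern exact iterates, and give no bound on the sensitivity of the recovered sample to rounding.

## *References*

1. B. AFSARI, R. TRON and R. VIDAL, 'On the convergence of gradient descent for finding the Riemannian center of mass', *SIAM J. Control Optim.* 51 (2013) 2230–2260.
2. J. AX, 'On Schanuel's conjectures', *Ann. of Math.* 93 (1971) 252–268.
3. D. H. DÍAZ MARTÍNEZ, F. MÉMOLI and W. MIO, 'The shape of data and probability measures', arXiv:1509.04632.
4. D. GROISSER, 'Newton's method, zeroes of vector fields, and the Riemannian center of mass', *Adv. Appl. Math.* 33 (2004) 95–135.
5. S. HELGASON, *Differential geometry, Lie groups, and symmetric spaces* (Academic Press, New York, 1978).
6. H. KARCHER, 'Riemannian center of mass and mollifier smoothing', *Comm. Pure Appl. Math.* 30 (1977) 509–541.
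7. W. S. KENDALL, 'Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence', *Proc. London Math. Soc.* 61 (1990) 371–406.
8. E. R. KOLCHIN, 'Algebraic groups and algebraic dependence', *Amer. J. Math.* 90 (1968) 1151–1164.
9. B. KOSTANT and S. RALLIS, 'Orbits and representations associated with symmetric spaces', *Amer. J. Math.* 93 (1971) 753–809.
10. H. LE, 'Estimation of Riemannian barycentres', *LMS J. Comput. Math.* 7 (2004) 193–200.
11. S. LIM and F. MÉMOLI, 'Classical multidimensional scaling on metric measure spaces', arXiv:2201.09385.
12. R. LYONS, 'Hyperbolic space has strong negative type', *Illinois J. Math.* 58 (2014) 1009–1013.
13. R. W. RICHARDSON, 'Orbits, invariants, and representations associated to involutions of reductive groups', *Invent. Math.* 66 (1982) 287–312.
14. E. D. SONTAG, 'For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification', *J. Nonlinear Sci.* 12 (2002) 553–583.
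15. F. TAKENS, 'Detecting strange attractors in turbulence', *Dynamical systems and turbulence, Warwick 1980*, Lect. Notes in Math. 898 (Springer, Berlin, 1981) 366–381.
16. L. ZHU, Z. LIU and S. HAN, 'Deep leakage from gradients', *Advances in Neural Information Processing Systems* 32 (2019).
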